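\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\nt}[1]{\|#1\|_2}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\no}[1]{\|#1\|_1}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Samp}{\mathcal{S}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\soft}{\operatorname{soft}}
\def\A{\mathbf A}\def\B{\mathbf B}\def\C{\mathbf C}\def\E{\mathbf E}
\def\F{\mathbf F}\def\G{\mathbf G}\def\bH{\mathbf H}\def\I{\mathbf I}
\def\K{\mathbf K}\def\bL{\mathbf L}\def\M{\mathbf M}\def\N{\mathbf N}
\def\bP{\mathbf P}\def\Q{\mathbf Q}\def\R{\mathbf R}\def\bS{\mathbf S}
\def\U{\mathbf U}\def\V{\mathbf V}\def\W{\mathbf W}\def\X{\mathbf X}
\def\Y{\mathbf Y}\def\Z{\mathbf Z}
\def\e{\mathbf e}\def\z{\mathbf z}\def\one{\mathbf 1}

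\begin{document}
\title{Beyond the $1/\epsilon^2$ Rate for Hybrid-$(\ell_1,\ell_2)$ Sampling of Data Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kundu, Drineas and Magdon-Ismail showed that a matrix can be recovered to relative spectral error $\epsilon$ from elements drawn with hybrid-$(\ell_1,\ell_2)$ probabilities. Their sample size grows as $1/\epsilon^2$, a rate that no sparse sketch can improve in general. We show that the same sample supports a more accurate reconstruction. Our polynomial-time algorithm satisfies their bound with the data replaced by element-wise clipped copies of it. The new bound applies to every matrix and every distribution that covers its non-zero elements, and is never worse by more than a constant factor. For an incoherent $n\times n$ matrix of bounded rank with noise of relative level $\zeta$, it reduces the number of hybrid samples to $O(n(1/\epsilon+\zeta/\epsilon^2)\log n)$. No spectral gap or condition number enters, and sparse outliers are allowed. We prove that this rate is optimal for hybrid samples up to the logarithm, that incoherence cannot be dropped, and that our linear dependence on coherence is optimal for polynomial-time algorithms under the planted clique conjecture.
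\end{abstract}

\section{Introduction}

We study how accurately a data matrix $\A\in\mathbb R^{m\times n}$, and with it the top principal components, can be reconstructed when elements are revealed with probabilities that increase with their magnitudes. Kundu, Drineas and Magdon-Ismail \cite{KDM15} analyzed the hybrid-$(\ell_1,\ell_2)$ probabilities
\begin{equation}\label{eq:hybrid}
p_{ij}=\alpha\frac{|\A_{ij}|}{\no{\A}}+(1-\alpha)\frac{\A_{ij}^2}{\nf{\A}^2},\qquad \alpha\in(0,1].
\end{equation}
Such a sample can be collected in one pass over a stream. It also models data such as ratings, where strong opinions are the ones that get reported.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\underline{\bf Problem: recovery from sampled data elements}\\[0.08in]
We receive $s$ tuples $(i,j,\A_{ij},p_{ij})$, whose positions are drawn independently from a distribution $p$. With $s$ as small as possible, compute $\hat\A$ such that
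\begin{equation}\label{eq:goal}
\nt{\A-\hat\A}\le\epsilon\nt{\A}.
\end{equation}
\end{minipage}}
\end{center}

The main theorem of \cite{KDM15} solves this problem by rescaling the sampled elements and setting the others to zero. The variance of that sketch is governed by the full size of the elements, even when most of each element could be predicted from the rest of the sample. We first compute such a prediction and then rescale only what it leaves unexplained. The difficulty is that $p$ is adapted to $\A$ and not to the residual. A small element is almost never drawn, so a small prediction error at its position can create an arbitrarily large variance. We overcome this by keeping each predicted element between zero and the value it predicts.

\subsection{Notation}

We write $\nt{\cdot}$ for the spectral or Euclidean norm, $\nf{\cdot}$ for the Frobenius norm, $\no{\cdot}$ for the sum of absolute values of the elements, and $\|\cdot\|_0$ for the number of non-zeros. A best rank-$k$ approximation of $\A$ is $\A_k$. Absolute values, minima and inequalities of matrices are element-wise, as are the maps
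\[
\clip(a,b)=\operatorname{sign}(a)\min\{|a|,b\},\qquad \soft(a,b)=a-\clip(a,b).
\]
The matrix $\mathcal H_\tau(\Y)$ is the part of the SVD of $\Y$ with singular values larger than $\tau$.

A \emph{line} is a row or a column. There are $D=m+n$ lines, which we index by $x,y$. The dilation of $\R\in\mathbb R^{m\times n}$ is the symmetric matrix $\overline\R=\left(\begin{smallmatrix}0&\R\\ \R^T&0\end{smallmatrix}\right)$. We write $\R_{xy}$ for its elements and $\R_{(x)}$ for its rows, and define $p_{xy}$ likewise. If $\bL=\U\mathbf\Sigma\V^T$ is a compact SVD, the leverage score $\mu_x(\bL)$ is the squared norm of row $x$ of $\operatorname{diag}(\U,\V)$.

We always assume that $p_{ij}>0$ when $\A_{ij}\ne0$. For a multiset $\Omega$ of $s$ independent draws from $p$, let
\[
\Samp_\Omega(\R)=\frac1s\sum_{(i,j)\in\Omega}\frac{\R_{ij}}{p_{ij}}\e_i\e_j^T .
\]
Given positive weights $w_x$ on the lines, put $\omega_{xy}=\max\{1,w_y/w_x\}$ and
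\begin{gather*}
\rho_w^2(\R)=\max_x\sum_y\frac{\R_{xy}^2}{p_{xy}}\,\omega_{xy}^2,\qquad
\gamma_w(\R)=\max_{x,y}\frac{|\R_{xy}|}{p_{xy}}\,\omega_{xy},\\
\Phi_w(\R,\lambda)=\frac{\rho_w^2(\R)}{\lambda^2}+\frac{\gamma_w(\R)}{\lambda}.
\end{gather*}
Terms with $\R_{xy}=0$ are omitted, and we drop the subscript $w$ when the weights are equal. All three quantities are monotone in $|\R|$.

\subsection{Prior work}

Element-wise sampling goes back to Achlioptas and McSherry \cite{AM07}, and was analyzed with the matrix Bernstein inequality in \cite{DZ11,AKL13}. In our notation, Theorem~1 of \cite{KDM15} says that under (\ref{eq:hybrid}) the sketch $\Samp_\Omega(\A)$ satisfies (\ref{eq:goal}) with probability $1-\delta$ once $s$ is of order
\begin{equation}\label{eq:kdm}
\Phi(\A,\lambda)\ln(D/\delta),\qquad \lambda=\epsilon\nt{\A}.
\end{equation}
They then minimize over $\alpha$. Braverman, Krauthgamer, Krishnan and Sapir \cite{BKKS21} gave a distribution with a better bound for numerically sparse matrices. On dense $n\times n$ matrices of bounded stable rank, both bounds are of order $n\epsilon^{-2}\log n$. A sharper analysis of the hybrid sketch gives $O(n\epsilon^{-2}+n\log n)$ there; see \cite[eq.~(2.2)]{XY21}. The bound $O(\sqrt n\no{\A}/\lambda)$ of Arora, Hazan and Kale \cite{AHK06} is linear in $1/\epsilon$, but it is of order $n^{3/2}/\epsilon$ on these matrices. Kireeva and Tropp \cite{KT24} point to the $\epsilon^{-2}$ rate of matrix sampling estimators and note how little is known about reducing their variance.

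Non-linear reconstruction is well understood for other distributions. An incoherent matrix of rank $k$ is recovered exactly from $O(nk\log n)$ \emph{uniform} samples \cite{Har26,Yan26}, and non-convex methods come close to this \cite{CLY26}. The work nearest to ours is that of Bhojanapalli, Jain and Sanghavi \cite{BJS15} and of Xu and Yuan \cite{XY21}. They obtain errors governed by $\A-\A_k$, with sample sizes polynomial in the condition number or the inverse spectral gap. Both replace the $\ell_2$ term of (\ref{eq:hybrid}) by squared row and column norms, so that small elements are drawn as well. When the distribution may be redesigned, such methods can need fewer samples than ours. They do not cover (\ref{eq:hybrid}), and Theorem~\ref{thm:lower} shows that the rates of matrix completion are false for it. For value-dependent observation probabilities, Bhattacharya and Chatterjee \cite{BC22} prove consistency in mean squared error.

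Several of our tools come from this literature. Alternating a residual update with a truncated SVD is singular value projection \cite{JMD10}. Jain and Netrapalli \cite{JN15} run it on fresh samples and follow the element-wise error through a series expansion of the eigenvectors; \cite{NNSAJ14} uses such an expansion for sparse outliers. Leaving out one line is standard in element-wise analysis \cite{AFWZ20,DC20}. That soft thresholding at the noise level never overshoots is a principle of Donoho \cite{Don95}, and large elements are kept exactly in \cite{AHK06}. What we add is the use of this shrinkage to keep the residual dominated by the data, so that the original distribution stays valid in every round, together with the resulting upper and lower bounds.

\subsection{Our Contributions}

\begin{itemize}
\item For every matrix and every distribution, we show that $\A$ in (\ref{eq:kdm}) can be replaced by clipped copies of $|\A|$ (Theorem~\ref{thm:main}). The clipping level is set by any decomposition of $\A$ into a low-rank part, noise and outliers. The trivial decomposition returns the bound of \cite{KDM15} up to a constant.

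\item For hybrid samples of an $n\times n$ matrix, we obtain the sample size
\[
O\!\left(\frac{\no{\A}}{\alpha\lambda}\Big(\kappa+\frac{\kappa\zeta}{\lambda}+\sqrt d\Big)\ln\frac n\delta\right)
\]
(Theorem~\ref{thm:rate}). Here $\kappa$ is rank times coherence, $\zeta$ is the noise level, and $d$ is the number of outliers per line. Only the noise is charged at the rate $1/\epsilon^2$.

\item For bounded $\kappa$, constant $\alpha$ and $d=0$, no algorithm improves this by more than the logarithm. Without incoherence, the rate $1/\epsilon^2$ is necessary already at rank two (Theorem~\ref{thm:lower}). The exponent of $\kappa$ cannot be lowered in polynomial time unless the planted clique conjecture fails (Theorem~\ref{thm:clique}).

\item For incoherent data, we obtain relative-error PCA from a one-pass hybrid sample whose size is linear, rather than quadratic, in the signal-to-noise ratio (Theorem~\ref{thm:pca}).
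\end{itemize}

Our gain is in the number of revealed elements. The output $\hat\A$ is generally not sparse, and the next example shows that it cannot be.

\subsubsection{A Motivating Example}

Let $\A$ be block diagonal with three $n\times n$ blocks, $\frac1n\one\one^T$, $\frac an\one\z^T$ and $\mathbf\Pi$. Here $0<a\le1$, $\z$ is a sign vector, and $\mathbf\Pi$ is an unknown permutation matrix. Then $\nt{\A}=1$ and $\no{\A}\le3n$.

If $\B$ is the first block of any matrix satisfying (\ref{eq:goal}), then $\no{\B}\ge\one^T\B\one\ge(1-\epsilon)n$ and $\nf{\B}\le1+\epsilon\sqrt n$. A standard count gives
\[
\|\B\|_0\ge\frac{\no{\B}^2}{\nf{\B}^2}\ge\frac{(1-\epsilon)^2n^2}{(1+\epsilon\sqrt n)^2}.
\]
So for $n^{-1/2}\le\epsilon\le1/2$, a sketch supported on the sample needs $\Omega(n/\epsilon^2)$ elements, however they are chosen and rescaled. Uniform sampling needs $\Omega(n^2)$ draws to find $\mathbf\Pi$. For large $n$, Theorem~\ref{thm:rate} applies with $\kappa=3$, $\zeta=0$ and $d=1$, and needs $O(n\epsilon^{-1}\log n)$ hybrid samples. At $\epsilon=n^{-1/2}$ this is $n^{3/2}\log n$ instead of $n^2$.

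\section{Main Result}

We first describe the decompositions that the algorithm can exploit.

\begin{definition}\label{def:env}
Let $\theta\ge0$, and let $w_x\ge D^{-1/2}$ for every line $x$. The pair $(w,\theta)$ is an \emph{envelope} for the decomposition $\A=\bL+\N+\bS$ if, for all lines $x,y$,
\begin{enumerate}
\item[(i)] $\mu_x(\bL)\le w_x^2$;
\item[(ii)] $\nt{\N}\le\theta$, \ $\nt{\N_{(x)}}\le\theta w_x$, \ and \ $|\N_{xy}|\le\theta w_xw_y$;
\item[(iii)] $\sum_{y:\,\bS_{xy}\ne0}w_y\max\{w_x,w_y\}\le1/1600$.
\end{enumerate}
We write $\Q$ for the $m\times n$ matrix whose $(i,j)$ element is the product of the weights of row $i$ and column $j$.
\end{definition}

Every matrix has an envelope: take $\bL=\A$ and $w\equiv1$. An envelope remains one when $\theta$ is increased. The noise $\N$ need not be random, and the values of the outliers $\bS$ are unrestricted.

Algorithm~\ref{alg:main} is given the envelope but not the decomposition. It splits the sample into batches $\Omega_0,\dots,\Omega_T$ of sizes $s_0,\dots,s_T\ge1$, and uses
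\[
\theta_t=2^{t-1}\theta,\qquad \ell_t=3\ln\frac{D(t+2)}{\delta}.
\]
The residuals $\R_t$ are evaluated only at sampled positions, where $\A_{ij}$ is known. The running time is that of $T$ SVDs plus $O((T+1)mn+s)$.

\begin{algorithm}[t]
\caption{Recovery from clipped residuals}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} batches $\Omega_0,\dots,\Omega_T$ of tuples $(i,j,\A_{ij},p_{ij})$, envelope $(w,\theta)$, and $\delta$.
\STATE $\X_{T+1}\leftarrow\mathbf 0$.
\FOR{$t=T,T-1,\dots,1$}
\STATE $\R_t\leftarrow\clip\big(\A-\X_{t+1},\ \min\{|\A|,400\,\theta_t\Q\}\big)$.
\STATE $\Y_t\leftarrow\X_{t+1}+\Samp_{\Omega_t}(\R_t)$.
\STATE $\X_t\leftarrow\soft\big(\mathcal H_{16\theta_t}(\Y_t),\ 100\,\theta_t\Q\big)$.
\ENDFOR
\STATE $\R_0\leftarrow\clip(\A-\X_1,|\A|)$ and $\hat\A\leftarrow\X_1+\Samp_{\Omega_0}(\R_0)$.
\STATE For each $(i,j)\in\Omega_0$ with $s_0p_{ij}\ge\ell_0$, overwrite $\hat\A_{ij}\leftarrow\A_{ij}$.
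\STATE \textbf{Output:} $\hat\A$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\A\in\mathbb R^{m\times n}$, let $p$ be any distribution that is positive on the support of $\A$, and let $\lambda,\theta>0$ and $\delta\in(0,1)$. Let $(w,\theta)$ be an envelope for $\A=\bL+\N+\bS$, and let $T\ge0$ be an integer with $2^T\theta\ge\nt{\bL}$. Define
\begin{align*}
(\B_0)_{ij}&=\min\{|\A_{ij}|,\ |\bS_{ij}|+200\,\theta\Q_{ij}\}\cdot 1\{s_0p_{ij}<\ell_0\},\\
\B_t&=\min\{|\A|,\ 400\,\theta_t\Q\}\qquad(1\le t\le T),
\end{align*}
and suppose that
\begin{equation}\label{eq:sizes}
s_0\ge5\,\ell_0\,\Phi(\B_0,\lambda),\qquad s_t\ge100\,\ell_t\,\Phi_w(\B_t,\theta_t)\quad(1\le t\le T).
\end{equation}
Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\nt{\A-\hat\A}\le\lambda+\beta,
\]
where $\beta$ is the spectral norm of the restriction of $|\bL+\N|$ to the support of $\bS$. In particular, $\beta=0$ if $\bS=\mathbf 0$.
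\end{theorem}

Taking $\bL=\A$, $w\equiv1$, $\theta=\nt{\A}$ and $T=0$ gives (\ref{eq:kdm}). The exact formula of \cite{KDM15} also subtracts $\sigma_{\min}^2(\A)$ from $\rho^2(\A)$, which saves at most a factor of two when $m,n\ge2$. Indeed, Cauchy--Schwarz gives $\no{\A_{(i)}}^2\le\rho^2(\A)\sum_jp_{ij}$ for each row $i$. Summing over the rows, for every $p$,
\begin{equation}\label{eq:rholow}
\rho^2(\A)\ge\sum_{i=1}^m\no{\A_{(i)}}^2\ge\max\big\{\nf{\A}^2,\ \no{\A}^2/m\big\}.
\end{equation}

To obtain an explicit rate, we take the same weight on all rows and the same weight on all columns. For $\kappa\ge1$, call $\A=\bL+\N+\bS$ \emph{$(\kappa,\zeta,d)$-regular} if
\begin{itemize}
\item conditions (i) and (ii) hold with $\theta=\zeta$, with $w_x^2=\kappa/m$ on rows and $w_x^2=\kappa/n$ on columns;
\item $\bS$ has at most $d$ non-zeros in each line.
\end{itemize}
For example, suppose $\bL$ has rank $k$ and the usual coherence $\mu$, and $|\N_{ij}|\le\nu$ for all $i,j$. Then we may take $\kappa=\mu k$ and $\zeta=\max\{\nt{\N},\nu\sqrt{mn/\kappa}\}$.

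\begin{theorem}\label{thm:rate}
Let $m\le n$, let $\A\ne\mathbf 0$ be $(\kappa,\zeta,d)$-regular, and let $\lambda=\epsilon\nt{\A}$ with $\epsilon\in(0,1]$. Assume that $1600\,d\kappa\le m$ and $2d\kappa(\nt{\bL}+\zeta)\le m\lambda$; both hold when $d=0$. Let $p$ be the hybrid distribution (\ref{eq:hybrid}), or any distribution with $p_{ij}\ge\alpha|\A_{ij}|/\no{\A}$. Then Algorithm~\ref{alg:main} achieves (\ref{eq:goal}) with probability at least $1-\delta$ from
\begin{equation}\label{eq:rate}
s=O\!\left(\frac{\no{\A}}{\alpha\lambda}\left[\kappa\sqrt{\frac nm}\Big(1+\frac\zeta\lambda\Big)+\sqrt d\,\right]\ln\frac D\delta\right)
\end{equation}
samples, where the implied constant is absolute. For $d=0$ this is at most
\begin{equation}\label{eq:rate2}
O\!\left(\frac{\kappa n}{\alpha}\cdot\frac{\nf{\A}}{\nt{\A}}\left[\frac1\epsilon+\frac{\zeta}{\nt{\A}}\cdot\frac1{\epsilon^2}\right]\ln\frac D\delta\right).
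\end{equation}
\end{theorem}

The comparison with (\ref{eq:kdm}) can be made matrix by matrix. Let $d=0$ and $\zeta\le\nt{\A}$. Then $|\A_{ij}|\le3\kappa\nt{\A}/\sqrt{mn}$, so
\[
\no{\A}\ge\frac{\nf{\A}^2}{\max_{i,j}|\A_{ij}|}\ge\frac{\sqrt{mn}\,\nt{\A}}{3\kappa}.
\]
By (\ref{eq:rholow}), the ratio of (\ref{eq:rate}) with $\alpha=1/2$ to (\ref{eq:kdm}) is therefore $O\big(\kappa^2(\epsilon+\zeta/\nt{\A})\big)$. This holds even if (\ref{eq:kdm}) is minimized over all distributions.

\subsection{Proof of Theorem~\ref{thm:main}}

The only outside result we need is the matrix Bernstein inequality.

\begin{lemma}[{\cite[Theorem 1.6]{Tro12}}]\label{lem:bern}
Let $\C_1,\dots,\C_s$ be independent, zero-mean $d_1\times d_2$ random matrices with $\nt{\C_a}\le c$. Suppose that $\sum_a\Ex\C_a\C_a^T$ and $\sum_a\Ex\C_a^T\C_a$ have norm at most $\sigma^2$. Then for $\ell>0$, except with probability $(d_1+d_2)e^{-\ell}$,
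\[
\Big\|\sum_a\C_a\Big\|_2\le\sigma\sqrt{2\ell}+\tfrac23c\ell .
\]
\end{lemma}

We apply it to the whole sampling error, and also to a single line of it.

\begin{lemma}\label{lem:conc}
Let $\R$ be a fixed matrix that vanishes wherever $p$ does. Let $\Omega$ consist of $s$ draws, and put $\E=\Samp_\Omega(\R)-\R$.
\begin{enumerate}
\item[(a)] Except with probability $De^{-\ell}$, we have $\nt{\E}\le\rho(\R)\sqrt{2\ell/s}+\frac43\gamma(\R)\ell/s$.
\item[(b)] Fix a line $x$. Let $\F$ be a matrix with $D$ rows and at most $D$ columns that is determined by the draws outside line $x$. Except with probability $(D+3)e^{-\ell}$, the following holds: if $\nt{\e_y^T\F}\le2\max\{w_x,w_y\}$ for all $y$, then
\[
\nt{\E_{(x)}\F}\le w_x\big(8\rho_w(\R)\sqrt{\ell/s}+12\gamma_w(\R)\ell/s\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A single draw gives $\xi=\R_{ij}\e_i\e_j^T/p_{ij}$, with $\Ex\xi=\R$ and $\nt{\xi}\le\gamma(\R)$. Hence $\nt{\xi-\R}\le2\gamma(\R)$. The matrices $\Ex\xi\xi^T$ and $\Ex\xi^T\xi$ are diagonal with elements at most $\rho^2(\R)$, and centering decreases them in the semidefinite order. Now apply Lemma~\ref{lem:bern}.

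(b) Replace $\F$ by $\mathbf 0$ when the hypothesis fails, and divide it by $2w_x$. Then $\nt{\e_y^T\F}\le\omega_{xy}$ always. Let $q=\sum_yp_{xy}$, which we may assume positive, and let $h$ be the number of draws in line $x$. By the scalar case of Lemma~\ref{lem:bern}, except with probability $2e^{-\ell}$,
\begin{equation}\label{eq:count}
|h-sq|\le2\sqrt{sq\ell}+2\ell,\qquad\text{and hence}\qquad h\le2sq+3\ell .
\end{equation}
Condition on which draws fall in line $x$ and on the values of all other draws, and assume (\ref{eq:count}). This fixes $h$ and $\F$. The draws in the line give independent copies $\xi_1,\dots,\xi_h$ of the row vector $\xi$ that equals $\R_{xy}\e_y^T\F/p_{xy}$ with probability $p_{xy}/q$. Since $q\,\Ex\xi=\R_{(x)}\F$,
\[
s\,\E_{(x)}\F=\sum_{a=1}^h(\xi_a-\Ex\xi)+(h-sq)\,\Ex\xi .
\]
We have $\nt{\xi}\le\gamma_w$ and $v^2:=\Ex\nt{\xi}^2\le\min\{\rho_w^2/q,\gamma_w^2\}$, and also $\nt{\Ex\xi}\le v$. By Lemma~\ref{lem:bern} and (\ref{eq:count}), except with conditional probability $(D+1)e^{-\ell}$,
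\[
s\,\nt{\E_{(x)}\F}\le v\sqrt{2h\ell}+\tfrac43\gamma_w\ell+|h-sq|\,v\le4\rho_w\sqrt{s\ell}+6\gamma_w\ell .
\]
Multiplying by $2w_x/s$ proves the claim.
\end{proof}

Put $\M=\bL+\N$. We will show, by downward induction on $t$, that the iterates satisfy
\begin{equation}\label{eq:inv}
(\X_t)_{ij}\text{ lies between $0$ and $\M_{ij}$ for all $i,j$},\qquad |\M-\X_t|\le200\,\theta_t\Q .
\end{equation}
This holds for $t=T+1$, because (i) and (ii) give $|\M|\le(\nt{\bL}+\theta)\Q\le2\theta_{T+1}\Q$.

Fix $1\le t\le T$. Condition on the batches already used, and assume (\ref{eq:inv}) for $t+1$. Abbreviate $\tau=\theta_t$, so that $|\M-\X_{t+1}|\le400\tau\Q$. Outside the support of $\bS$ we have $\A=\M$, so the clipping in step~4 changes nothing there. Therefore
\[
\Y_t=\bL+\N+\bS'+\E,\qquad \bS'=\X_{t+1}+\R_t-\M,\qquad \E=\Samp_{\Omega_t}(\R_t)-\R_t,
\]
where $\bS'$ is a fixed matrix, supported within the support of $\bS$, with $|\bS'|\le800\tau\Q$. By (iii),
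\begin{equation}\label{eq:sprime}
\sum_y|\bS'_{xy}|\max\{w_x,w_y\}\le\tau w_x/2\qquad\text{for every line }x .
\end{equation}
In particular, each line of $\bS'$ has absolute sum at most $\tau/2$, and so $\nt{\bS'}\le\tau/2$.

Let $\G$ be the dilation of $\N+\bS'+\E$, and let $\Z=\G/(8\tau)$. Let $\W=\operatorname{diag}(\U,\V)$ be formed from the compact SVD of $\bL$, so that $\nt{\e_x^T\W}\le w_x$. The next lemma shows that no power of the perturbation concentrates $\W$ on a line.

\begin{lemma}\label{lem:powers}
Except with probability $3D^3e^{-\ell_t}$, we have $\nt{\G}\le2\tau$ and
\begin{equation}\label{eq:powers}
\nt{\e_x^T\Z^j\W}\le w_x\qquad\text{for all lines $x$ and all $j\ge0$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Z_{[x]}$ be $\Z$ with row $x$ and column $x$ set to zero, and put $\F^{x,i}=\Z_{[x]}^i\W$. This matrix is determined by the draws outside line $x$. Apply Lemma~\ref{lem:conc}(a) once, and apply Lemma~\ref{lem:conc}(b) to $\F^{x,i}$ for every $x$ and every $0\le i<D$, all with $\ell=\ell_t$. The total failure probability is at most $(D+D^2(D+3))e^{-\ell_t}\le3D^3e^{-\ell_t}$. Assume that none of these applications fails.

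Since $|\R_t|\le\B_t$, condition (\ref{eq:sizes}) gives $\nt{\E}\le\tau/2$. Thus $\nt{\G}\le2\tau$ and $\nt{\Z_{[x]}}\le\nt{\Z}\le1/4$. It also gives, for $i<D$,
\begin{equation}\label{eq:impl}
\nt{\e_y^T\F^{x,i}}\le2\max\{w_x,w_y\}\ \text{ for all }y\quad\Longrightarrow\quad\nt{\E_{(x)}\F^{x,i}}\le\tau w_x .
\end{equation}

We prove (\ref{eq:powers}) by induction on $j$. The case $j=0$ is (i). Let $j\ge1$, assume the claim for all smaller powers, fix $x$, and put $\z=\Z\e_x$. Expand the powers of $\Z$ as sums over walks, noting that $\Z$ has zero diagonal. Splitting a walk at its first visit to $x$, or at its last visit to $x$, gives respectively
\begin{align}
\e_y^T\Z^i&=\e_y^T\Z_{[x]}^i+\sum_{a=1}^i\big(\Z_{[x]}^{a-1}\z\big)_y\,\e_x^T\Z^{i-a}\qquad(y\ne x),\label{eq:first}\\
\e_x^T\Z^j&=(\Z^j)_{xx}\,\e_x^T+\sum_{i=0}^{j-1}(\Z^{j-1-i})_{xx}\,\z^T\Z_{[x]}^i .\label{eq:last}
\end{align}
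Let $i<j$. Multiplying (\ref{eq:first}) by $\W$ and using the induction hypothesis, we get for $y\ne x$
\[
\nt{\e_y^T\F^{x,i}}\le w_y+w_x\sum_{a\ge1}4^{-a}\le2\max\{w_x,w_y\}.
\]
Row $x$ of $\F^{x,i}$ is either $\e_x^T\W$ or zero, so it obeys the same bound.

If $i<D$, each of $\N_{(x)}\F^{x,i}$, $\bS'_{(x)}\F^{x,i}$ and $\E_{(x)}\F^{x,i}$ has norm at most $\tau w_x$. The first bound follows from (ii) and $\nt{\F^{x,i}}\le1$, the second from (\ref{eq:sprime}), and the third from (\ref{eq:impl}). Hence $\nt{\z^T\F^{x,i}}\le\frac38w_x$. If $i\ge D$, the same bound holds because $\nt{\z^T\F^{x,i}}\le4^{-D-1}$ and $w_x\ge D^{-1/2}$. Now (\ref{eq:last}) gives
\[
\nt{\e_x^T\Z^j\W}\le4^{-j}w_x+\tfrac38w_x\sum_{a\ge0}4^{-a}\le w_x .\qedhere
\]
\end{proof}

We next convert (\ref{eq:powers}) into an element-wise bound. This step is deterministic and uses no spectral gap.

\begin{lemma}\label{lem:entry}
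If $\nt{\G}\le2\tau$ and (\ref{eq:powers}) holds, then $|\mathcal H_{16\tau}(\Y_t)-\bL|\le83\,\tau\Q$.
\end{lemma}

\begin{proof}
Let the diagonal matrix $\mathbf\Lambda$ hold the eigenvalues of $\overline{\Y}_t=\overline\bL+\G$ of absolute value larger than $16\tau$, and let $\hat\W$ hold corresponding orthonormal eigenvectors. (If there are none, all terms containing $\hat\W$ vanish.) The dilation of $\mathcal H_{16\tau}(\Y_t)-\bL$ is
\[
\mathbf\Delta=\hat\W\mathbf\Lambda\hat\W^T-\overline\bL,\qquad\text{and}\qquad\nt{\mathbf\Delta}\le16\tau+\nt{\G}\le18\tau .
\]
The range of $\overline\bL$ is spanned by $\W$. So the eigenvector equation can be written as
\[
\hat\W=\W\K+\G\hat\W\mathbf\Lambda^{-1},\qquad \K=\W^T\overline\bL\hat\W\mathbf\Lambda^{-1}.
\]
This equation shows that $\nt{\K}\le1+\frac2{16}=\frac98$. Iterating it gives the convergent series
\[
\hat\W=\sum_{j\ge0}\Z^j\W\K\,(8\tau\mathbf\Lambda^{-1})^j,\qquad \nt{8\tau\mathbf\Lambda^{-1}}\le\tfrac12 .
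\]
By (\ref{eq:powers}), we obtain $\nt{\e_x^T\hat\W}\le\frac94w_x$ and $\nt{\e_x^T\G\hat\W}\le18\tau w_x$.

Let $\bP=\W\W^T$ and $\bH=(\I-\bP)\G\hat\W$. Since $\nt{\bP\e_x}\le w_x$, we have $\nt{\e_x^T\bH}\le20\tau w_x$. Since $(\I-\bP)\overline\bL=\mathbf 0$ and $\hat\W\mathbf\Lambda=(\overline\bL+\G)\hat\W$,
\[
\mathbf\Delta=\bP\mathbf\Delta+\bH\hat\W^T .
\]
We use this identity twice. First, it gives $\nt{\e_x^T\mathbf\Delta}\le18\tau w_x+20\tau w_x=38\tau w_x$. Then, because $\mathbf\Delta$ is symmetric,
\[
|\mathbf\Delta_{xy}|\le\nt{\bP\e_x}\nt{\mathbf\Delta\e_y}+\nt{\e_x^T\bH}\nt{\e_y^T\hat\W}\le(38+45)\,\tau w_xw_y .\qedhere
\]
\end{proof}

We can now close the induction. By Lemma~\ref{lem:entry} and (ii), $|\mathcal H_{16\tau}(\Y_t)-\M|\le100\tau\Q$. The number $\soft(a,b)$ is the point of $[a-b,a+b]$ nearest to zero. If this interval contains $c$, then $\soft(a,b)$ lies between $0$ and $c$, and within $2b$ of $c$. Hence $\X_t$ satisfies (\ref{eq:inv}), except with probability $3D^3e^{-\ell_t}$.

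It remains to analyze the last batch, given (\ref{eq:inv}) for $t=1$. Call a position \emph{heavy} if $s_0p_{ij}\ge\ell_0$, and \emph{light} otherwise. Except with probability $mn\,e^{-\ell_0}$, every heavy position is drawn, and step~9 makes the error zero there. Let $\R'$ and $\C$ be the restrictions of $\R_0$ and of $\X_1+\R_0-\A$ to the light positions. Then
\[
\hat\A-\A=\big(\Samp_{\Omega_0}(\R')-\R'\big)+\C .
\]
By (\ref{eq:inv}), $|\R'|\le\B_0$. So by Lemma~\ref{lem:conc}(a) and (\ref{eq:sizes}), the first term has norm at most $(\sqrt{2/5}+4/15)\lambda\le\lambda$, except with probability $De^{-\ell_0}$.

For the second term, $|\C|\le\max\{|\A-\X_1|-|\A|,\,0\}$. By (\ref{eq:inv}), this vanishes outside the support of $\bS$ and is at most $|\X_1|\le|\M|$ on it. Element-wise domination by a non-negative matrix implies domination in spectral norm, so $\nt{\C}\le\beta$.

The total failure probability is at most $\sum_{t\ge0}3D^3e^{-\ell_t}\le3\delta\sum_{t\ge0}(t+2)^{-3}<\delta$. This proves Theorem~\ref{thm:main}. \qed

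\subsection{Proof of Theorem~\ref{thm:rate}}

We apply Theorem~\ref{thm:main} with the weights from the definition of regularity, with $\theta=\lambda+\zeta$, with the least admissible $T$, and with accuracy $\lambda/2$. The first assumption on $d$ gives (iii). The second gives $\beta\le d\kappa(\nt{\bL}+\zeta)/\sqrt{mn}\le\lambda/2$.

Put $g=\no{\A}/\alpha$ and $r=\sqrt{n/m}$. If $\mathbf 0\le\B\le|\A|$, the $\ell_1$ part of $p$ gives
\begin{equation}\label{eq:l1}
\B_{ij}/p_{ij}\le g,\qquad \B_{ij}^2/p_{ij}\le g\,\B_{ij}.
\end{equation}
The variance is thus proportional to the clipping level, and this is where a power of $\epsilon$ is saved.

We have $\omega_{xy}\le r$. Also $\sum_yw_xw_y\omega_{xy}^2=\kappa r$, where the sum runs over the lines crossing $x$. For $t\ge1$, (\ref{eq:l1}) therefore gives
\[
\rho_w^2(\B_t)\le400\,g\kappa r\,\theta_t,\qquad \gamma_w(\B_t)\le gr,\qquad \Phi_w(\B_t,\theta_t)\le401\,g\kappa r/\theta_t .
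\]
Since $\sum_t2^{-t}\ell_t=O(\ell_0)$, the requirements on $s_1,\dots,s_T$ sum to $O(g\kappa r\ell_0/\lambda)$.

At a light position, $|\A_{ij}|\le gp_{ij}<g\ell_0/s_0$. We use this for the at most $d$ outliers in a line, and obtain
\[
\rho^2(\B_0)\le g\big(200\,\kappa r\theta+dg\ell_0/s_0\big),\qquad\gamma(\B_0)\le g .
\]
So $s_0\ge5\ell_0\Phi(\B_0,\lambda/2)$ holds once $s_0\ge Cg\ell_0(\kappa r\theta/\lambda^2+\sqrt d/\lambda)$, for an absolute constant $C$.

Rounding the batch sizes up costs at most $T+1$ samples. If $d=0$, then $\nt{\bL}/\theta\le1+1/\epsilon$. If $d\ge1$, then $\nt{\bL}/\theta\le m$. In both cases $T+1=O(\ell_0/\epsilon)=O(g\ell_0/\lambda)$. This proves (\ref{eq:rate}). The bound (\ref{eq:rate2}) follows from $\no{\A}\le\sqrt{mn}\,\nf{\A}$. \qed

\section{Lower Bounds for Hybrid-$(\ell_1,\ell_2)$ Sampling}

In this section an algorithm receives $s$ hybrid samples, for an arbitrary fixed $\alpha$. It may also be told $\epsilon$, $\kappa$, $\zeta$ and the norms $\no{\A}$, $\nf{\A}$, $\nt{\A}$. It \emph{succeeds} on a class of matrices if it achieves (\ref{eq:goal}) with probability at least $0.9$ on each member.

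\begin{theorem}\label{thm:lower}
Consider $2n\times2n$ matrices with $\nt{\A}=1$ and $\no{\A}\le2n$.
\begin{enumerate}
\item[(a)] Suppose $\max\{\zeta,16\epsilon\}\le\min\{1,\epsilon\sqrt n/2\}$. An algorithm that succeeds on all such $(2,\zeta,0)$-regular matrices needs
\[
s\ge\frac{n\max\{\zeta,16\epsilon\}}{4096\,\epsilon^2}=\Omega\Big(\frac n\epsilon+\frac{n\zeta}{\epsilon^2}\Big).
\]
\item[(b)] Suppose $n^{-1/2}\le\epsilon\le1/16$. An algorithm that succeeds on all such matrices of rank two needs $s\ge n/(4096\,\epsilon^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Assouad's method, hiding one sign in each column.

(a) Put $a=\max\{\zeta,16\epsilon\}$ and $b=16\epsilon/a\le1$. Draw $\z\in\{\pm1\}^n$ uniformly. Given $\z$, let $\G\in\{\pm1\}^{n\times n}$ have independent elements with $\Ex\G_{ij}=b\z_j$, and set
\[
\A=\operatorname{diag}\big(\tfrac1n\one\one^T,\ \tfrac an\G\big).
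\]
If $b=1$, then $\G=\one\z^T$ and we take $\bL=\A$. Otherwise $a=\zeta$, and we take the first block as $\bL$ and the second as $\N$. In both cases $\A$ is $(2,\zeta,0)$-regular. Neither $p$ nor the three norms depend on $\G$. The second block has probability at most $a$, shared equally by its columns.

Suppose that $h$ distinct elements of column $j$ of $\G$ are seen. Their laws under $\z_j=1$ and $\z_j=-1$ have Hellinger affinity $(1-b^2)^{h/2}$. Their total variation distance is thus at most $\sqrt{1-(1-b^2)^h}\le b\sqrt h$. The other columns carry no information on $\z_j$, and $\Ex h\le sa/n$. So every guess of $\z_j$ is wrong with probability at least
\begin{equation}\label{eq:test}
\tfrac12\big(1-b\sqrt{\Ex h}\big)\ge\tfrac12\big(1-b\sqrt{sa/n}\big).
\end{equation}

Now let $\hat\G$ be $n/a$ times the second diagonal block of $\hat\A$, and put $\hat\z=\hat\G^T\one/(bn)$. When (\ref{eq:goal}) holds, $\nt{\hat\z-\G^T\one/(bn)}\le\sqrt n/16$. Moreover,
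\[
\Ex\nt{\G^T\one/(bn)-\z}^2\le b^{-2}\le n/1024 .
\]
By Markov's inequality, this norm exceeds $\sqrt n/16$ with probability at most $1/4$. So with probability at least $0.65$ we have $\nt{\hat\z-\z}^2\le n/64$, and then at most $n/64$ signs of $\hat\z$ are wrong. The expected fraction of wrong signs is at most $0.35+1/64<3/8$. By (\ref{eq:test}), $b\sqrt{sa/n}>1/4$, which is the claim.

(b) Replace the second block by $16\epsilon\,\e_1\z^T/\sqrt n$. Its probability is at most $\max\{16\epsilon/\sqrt n,256\epsilon^2\}=256\epsilon^2$, so now $\Ex h\le256\epsilon^2s/n$. When (\ref{eq:goal}) holds, rescaling the corresponding row of $\hat\A$ gives a vector within $\sqrt n/16$ of $\z$. The expected fraction of wrong signs is again below $3/8$. The left side of (\ref{eq:test}), with $b=1$, forces $\Ex h>1/16$.
\end{proof}

We turn to the dependence on $\kappa$. The planted clique conjecture asserts that, for every fixed $c'>0$, no polynomial-time test distinguishes with constant advantage between $G(n,1/2)$ and the same graph with a clique planted on $\Theta(n^{1/2-c'})$ random vertices. It has been used for sparse PCA by Berthet and Rigollet \cite{BR13}, and for incoherence conditions in matrix decomposition by Chen \cite{Che15}. On $(\kappa,0,0)$-regular $n\times n$ matrices of rank two, with $\alpha$ constant, Theorem~\ref{thm:rate} uses $O(\kappa n\epsilon^{-1}\ln n)$ samples.

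\begin{theorem}\label{thm:clique}
Fix $c\in(0,1)$. Suppose that, for all $\kappa$ and $\epsilon$, a polynomial-time algorithm succeeds on the $(\kappa,0,0)$-regular $n\times n$ matrices of rank two with $s=\kappa^{1-c}n\epsilon^{-1}\ln^{O(1)}n$ hybrid samples. Then the planted clique conjecture is false.
\end{theorem}

\begin{proof}
Take a graph on $2n$ vertices, split into two fixed halves, and put $h=\lfloor n^{1/2-c/8}\rfloor$. Suppose first that a clique of size $2h$ has been planted. With probability $1-o(1)$, it meets the halves in sets $I$ and $J$ of size at least $h/2$. Condition on these sets, and let
\[
\A=\one\one^T-\one_I\one_J^T,\qquad \kappa=2n/h,\qquad\epsilon=h/(100n).
\]
The column space of $\A$ is spanned by the indicators of $I$ and its complement, and similarly for the row space. So $\A$ has rank two and is $(\kappa,0,0)$-regular. For every $\alpha$, its hybrid distribution is uniform outside $I\times J$.

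We can sample from this distribution using only the graph. List each non-edge between the halves a random number of times, drawn independently from the Poisson law of mean $\ln2$ conditioned to be positive, and shuffle the list. Each position outside $I\times J$ is a non-edge with probability $1/2$, so its multiplicity is Poisson with mean $\ln2$, independently of the others. Given its length, the list is therefore an i.i.d.\ hybrid sample. The length exceeds $n^2/2$ with probability $1-o(1)$, while the algorithm needs only $O(n(n/h)^{2-c}\ln^{O(1)}n)=o(n^2)$ samples. Its other inputs depend only on $|I|$. We try every value of $|I|$, stopping each run at the polynomial time bound.

For the right value, $\nt{\hat\A-\A}\le h/100$ with probability at least $0.9$. Let $\K$ be a best rank-one approximation of $\one\one^T-\hat\A$. Then $\K-\one_I\one_J^T$ has rank at most two and norm at most $h/50$, so its squared Frobenius norm is at most $8h^2/10^4$. Let $\hat I$ and $\hat J$ be the sets of rows and columns of $\K$ of norm at least $\sqrt{h/8}$. Each misclassified row contributes at least $h/8$ to the squared error, and so does each misclassified column. Hence $|\hat I\triangle I|$ and $|\hat J\triangle J|$ are at most $0.0064h$. It follows that $|\hat I|,|\hat J|\ge h/3$, and that the edge density between $\hat I$ and $\hat J$ is at least $0.9$.

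Our test accepts if some run produces a pair of sets with these two properties. If such a pair exists, then by averaging one exists with both sizes equal to $h'=\lceil h/3\rceil$. In $G(2n,1/2)$, Hoeffding's inequality bounds the probability of this by $n^{2h'}e^{-0.32h'^2}=o(1)$. The test therefore has advantage $0.9-o(1)$.
\end{proof}

\section{One-pass Approximation of PCA}

Section~3 of \cite{KDM15} shows how to collect $s$ hybrid samples in one pass with $O(s)$ memory. Algorithm~\ref{alg:main} reads no other elements, so it can be run after the stream has ended; this offline step uses $O(mn+s)$ memory. We take the top $k$ right singular vectors $\hat\V_k$ of $\hat\A$ as the approximate principal components of the centered data $\A$. The inequalities in (\ref{eq:pca}) below are elementary perturbation bounds, and the improvement lies in the sample size.

\begin{theorem}\label{thm:pca}
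If $\nt{\A-\hat\A}\le\lambda$, then
\begin{equation}\label{eq:pca}
\nt{\A-\hat\A_k}\le\nt{\A-\A_k}+2\lambda,\qquad
\nf{\A-\A\hat\V_k\hat\V_k^T}\le\nf{\A-\A_k}+2\sqrt k\,\lambda .
\end{equation}
In particular, let $0<\nf{\A-\A_k}\le\nf{\A_k}$, and let $\A$ be $(\kappa,\zeta,0)$-regular with $\zeta\le\nf{\A-\A_k}/\sqrt k$. For $\eta\in(0,1]$, a hybrid sample of size
\[
s=O\!\left(\frac{\kappa\sqrt k\,D}{\alpha\eta^2}\cdot\frac{\nf{\A}}{\nf{\A-\A_k}}\,\ln\frac D\delta\right)
\]
gives $\nf{\A-\A\hat\V_k\hat\V_k^T}\le(1+\eta)\nf{\A-\A_k}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The first inequality follows from the triangle inequality and $\sigma_{k+1}(\hat\A)\le\sigma_{k+1}(\A)+\lambda$.

For the second, let $\bP$ and $\hat\bP$ project onto the top $k$ right singular subspaces of $\A$ and $\hat\A$, and let $\mathbf\Pi$ project onto the sum of these subspaces. Both $\mathbf\Pi-\bP$ and $\mathbf\Pi-\hat\bP$ are projections of rank at most $k$. Since $\nf{\hat\A\hat\bP}\ge\nf{\hat\A\bP}$, we have $\nf{\hat\A(\mathbf\Pi-\hat\bP)}\le\nf{\hat\A(\mathbf\Pi-\bP)}$. Replacing $\hat\A$ by $\A$ on both sides gives
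\[
\nf{\A(\mathbf\Pi-\hat\bP)}\le\nf{\A(\mathbf\Pi-\bP)}+2\sqrt k\,\lambda .
\]
Adding the common orthogonal component $\A(\I-\mathbf\Pi)$ inside both norms preserves this inequality, which proves (\ref{eq:pca}).

Finally, take $\lambda=\eta\nf{\A-\A_k}/(2\sqrt k)\le\nt{\A}$ and apply (\ref{eq:rate2}) to $\A$ or its transpose.
\end{proof}

On dense data, (\ref{eq:kdm}) with the same $\lambda$ is quadratic in the ratio $\nf{\A}/\nf{\A-\A_k}$, by (\ref{eq:rholow}). The saving is thus largest when the data are closest to low rank.

\subsection{Conclusion}

A hybrid-$(\ell_1,\ell_2)$ sample can determine the data much more accurately than the sparse sketch built from it. For bounded rank and coherence, its sample complexity is $n(1/\epsilon+\zeta/\epsilon^2)$ up to a logarithm, throughout the range of Theorem~\ref{thm:lower}(a). Our results are theoretical: the constants are not optimized, and the algorithm must be given upper bounds on $\kappa$, $\zeta$ and $\nt{\bL}$. We do not know whether the logarithm can be removed, or what the best dependence on $\kappa$ is when running time is unrestricted.

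\begin{thebibliography}{99}\small

\bibitem{AFWZ20} E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 2020.

\bibitem{AKL13} D.~Achlioptas, Z.~Karnin and E.~Liberty. Near-optimal entrywise sampling for data matrices. \emph{NIPS}, 2013.

\bibitem{AM07} D.~Achlioptas and F.~McSherry. Fast computation of low-rank matrix approximations. \emph{J. ACM}, 2007.

\bibitem{AHK06} S.~Arora, E.~Hazan and S.~Kale. A fast random sampling algorithm for sparsifying matrices. \emph{RANDOM}, 2006.

\bibitem{BR13} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.

\bibitem{BC22} S.~Bhattacharya and S.~Chatterjee. Matrix completion with data-dependent missingness probabilities. \emph{IEEE Trans. Inform. Theory}, 2022.

\bibitem{BJS15} S.~Bhojanapalli, P.~Jain and S.~Sanghavi. Tighter low-rank approximation via sampling the leveraged element. \emph{SODA}, 2015. arXiv:1410.3886.

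\bibitem{BKKS21} V.~Braverman, R.~Krauthgamer, A.~Krishnan and S.~Sapir. Near-optimal entrywise sampling of numerically sparse matrices. \emph{COLT}, 2021. arXiv:2011.01777.

\bibitem{CLY26} J.-F.~Cai, X.~Lu and J.~You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

\bibitem{Che15} Y.~Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans. Inform. Theory}, 2015.

\bibitem{DC20} L.~Ding and Y.~Chen. Leave-one-out approach for matrix completion: primal and dual analysis. \emph{IEEE Trans. Inform. Theory}, 2020.

\bibitem{Don95} D.~Donoho. De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory}, 1995.

\bibitem{DZ11} P.~Drineas and A.~Zouzias. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. \emph{Inform. Process. Lett.}, 2011.

\bibitem{Har26} E.~Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

\bibitem{JMD10} P.~Jain, R.~Meka and I.~Dhillon. Guaranteed rank minimization via singular value projection. \emph{NIPS}, 2010.

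\bibitem{JN15} P.~Jain and P.~Netrapalli. Fast exact matrix completion with finite samples. \emph{COLT}, 2015. arXiv:1411.1087.

\bibitem{KT24} A.~Kireeva and J.~A.~Tropp. Randomized matrix computations: themes and variations. arXiv:2402.17873, 2024.

\bibitem{KDM15} A.~Kundu, P.~Drineas and M.~Magdon-Ismail. Recovering PCA from hybrid-$(\ell_1,\ell_2)$ sparse sampling of data elements. arXiv:1503.00547, 2015.

\bibitem{NNSAJ14} P.~Netrapalli, U.~N.~Niranjan, S.~Sanghavi, A.~Anandkumar and P.~Jain. Non-convex robust PCA. \emph{NIPS}, 2014.

\bibitem{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.

\bibitem{XY21} S.~Xu and M.~Yuan. On recovering the best rank-$r$ approximation from few entries. arXiv:2111.06302, 2021.

\bibitem{Yan26} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu and B.~Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

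\end{thebibliography}
\end{document}
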